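# On the Number of Communities in a Graphon: Block Models That Imitate a Network Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covering number of a graphon for the neighborhood distance has been proposed as a general notion of its number of communities, but it depends on a radius that the model does not specify. We ask a question in which no radius appears: how many communities must a stochastic block model have for its graph on $n$ nodes to be indistinguishable from the graph generated by the graphon? For a graphon of Minkowski dimension $d$ with values bounded away from $0$ and $1$, existing results give the upper bound $n^d$.

Under standard assumptions, we show that $n^{d/2-o(1)}$ communities are always necessary, and that this exponent is sufficient for smooth graphons. The dimension does not determine the answer, however: some graphons need $n^{d/2+d/(d+4)-o(1)}$ communities. This is the exact worst-case exponent for $d\le4$, and it is within $0.09$ of the worst case for every $d$. The upper bounds rest on an inequality, valid for all graphons, that controls the total variation between two random graphs by a divergence involving a single node.

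**Keywords:** graphon, stochastic block model, neighborhood distance, Minkowski dimension, total variation.

## 1. Introduction

Block models are routinely fitted to networks that are not believed to have finitely many types of nodes. The usual justification is that step functions approximate any graphon. This is a statement about link functions, which are not observed. In this paper, we study how large a block model must be to reproduce the distribution of the observed graph.

### 1.1 Modeling assumption

A graphon $(\Omega,\mu,W)$ is a probability space with a symmetric measurable function $W:\Omega^2\to[0,1]$. Nodes receive i.i.d. labels $\omega_1,\dots,\omega_n\sim\mu$. Given the labels, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $W(\omega_i,\omega_j)$. We write $\mathbb P^n_W$ for the law of $A$. A stochastic block model (SBM) with $K$ communities is a graphon on a $K$-point space, with arbitrary weights and connection probabilities.

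Write $W_x=W(x,\cdot)$. The neighborhood distance is $r(x,y)=\|W_x-W_y\|_{L^2(\mu)}$. Issartel (2019) measures network complexity by the covering number $N(\epsilon)$ and the Minkowski dimension $d$ of $(\Omega,r)$, and observes that $N(\epsilon)$ counts the communities of an SBM when $\epsilon$ is small.

### 1.2 Contribution

Fix $\delta\in(0,1)$. We define the number of communities of $W$ at size $n$ by
$$K_n(W)=\min\{K:\ \mathrm{TV}(\mathbb P^n_W,\mathbb P^n_Q)\le\delta\ \text{ for some SBM $Q$ with $K$ communities}\}.$$
Set
$$\kappa(d)=\frac d2+\frac d{d+4},\qquad \bar\kappa(d)=\frac d2+\max\Big\{\frac d{d+4},\,1-\frac2d\Big\}.$$

**Theorem 1.** *Let $d>0$, and consider the graphons of dimension $d$ that satisfy (H1)–(H3) of Section 2.*

1. *Each of them satisfies $n^{d/2-o(1)}\le K_n(W)\le n^{\bar\kappa(d)+o(1)}$.*
2. *The smooth ones, which exist for every $d$, satisfy $K_n(W)=n^{d/2+o(1)}$.*
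3. *One of them satisfies $K_n(W)\ge n^{\kappa(d)-o(1)}$.*

The smallest possible exponent is therefore $d/2$. For $d\le4$ we have $\bar\kappa=\kappa$, so the largest is exactly $d/2+d/(d+4)$. In dimension one, the two extremes are $n^{1/2}$ and $n^{7/10}$. For $d>4$, we do not identify the largest exponent, and our bounds differ by $(2d-8)/(d^2+4d)<0.09$.

### 1.3 Connection with the literature

**Approximation by block models.** The geometry of graphons goes back to Lovász and Szegedy (2010). The closest earlier result is that of Issartel (2019, Section 3.2): if $\bar W$ is the average of $W$ over the Voronoi cells of an $\epsilon$-cover, then
$$\|W-\bar W\|_{L^2(\mu\otimes\mu)}\le4\epsilon.\tag{1}$$
Comparing the two graphs edge by edge given the labels, as in Janson (2010), yields $K_n\lesssim N(c/n)\lesssim n^d$. We know of no better upper bound and of no earlier lower bound. Olhede and Wolfe (2014) and Gao, Lu and Zhou (2015) choose the number of blocks for estimation, which is a different trade-off. Bubeck, Ding, Eldan and Rácz (2016) and Mao, Wu and Xu (2026) study when one community imitates a geometric graph of growing dimension.

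**Finite mixtures.** For i.i.d. samples from a Gaussian mixture, the analogue of $K_n$ is the statistical degree of Polyanskiy and Wu (2020). Ma, Wu and Yang (2024) obtain sharp approximation results on the line. We borrow three ideas from this literature: local moment matching (Zhang, 2009), the expansion of a divergence in moments (Wu and Yang, 2020), and the rank of a moment matrix as an obstruction (Ma, Wu and Yang, 2024). In our problem the rows of $A$ are dependent, each label serves both as a row and as a column, and the rows $W_x$ span an infinite-dimensional space.

**Randomized quadrature.** Our construction uses stratified sampling with exact integration of linear functions, as does Haber (1967). Its correction factors are those of the $k$-statistics of Fisher (1930).

**Outline of the paper.** Section 2 states the assumptions. Sections 3 and 4 give the upper and lower bounds. Section 5 treats $\{0,1\}$-valued graphons and testing. All proofs are in the appendix.

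**Notation.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the graphon and on a fixed parameter $\eta$, but not on $n$ or on the competing SBM. Throughout, $n$ is large, and "w.h.p." means with probability $1-o(1)$. For a function of $p$ variables, $\|\cdot\|_\xi$ is the norm of $L^2(\xi^{\otimes p})$.

## 2. Model

### 2.1 Setting

For constants $\alpha,\tau>0$, all $x\in\Omega$ and all $\epsilon\in(0,1]$, we consider
$$\text{(H1) }\ \mu(B(x,\epsilon))\ge\alpha\epsilon^d,\qquad\text{(H2) }\ N(\epsilon)\ge\alpha\epsilon^{-d},\qquad\text{(H3) }\ \tau\le W\le1-\tau.$$
Under (H1), every $\epsilon$-separated set has $O(\epsilon^{-d})$ points. Up to constants, (H1) and (H2) are thus the assumptions under which Issartel (2019) estimates the dimension, and they force it to equal $d$.

We call $W$ *smooth* if, as $\epsilon\to0$, it lies within $\epsilon$ in supremum norm of a symmetric kernel of rank $\epsilon^{-o(1)}$. Examples are random dot product graphs and, by polynomial approximation, $C^\infty$ link functions on a cube.

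### 2.2 Reduction to a finite latent space

**Lemma 2.** *Assume (H1). For each $n$, there is a partition of $\Omega$ into $O(n^{3d})$ cells whose block average $\bar W$ satisfies $\|W-\bar W\|_\mu\le4n^{-3}$ and $\mathrm{TV}(\mathbb P^n_W,\mathbb P^n_{\bar W})\le2/n$. Moreover, $\bar W$ satisfies (H1) with a constant independent of $n$.*

## 3. Upper bounds

### 3.1 From one node to the whole graph

Let $U:S^2\to[0,1]$ be a symmetric measurable kernel, let $\mu,\nu$ be probability measures on $S$, and put $\mu_t=(1-t)\mu+t\nu$. Consider the following experiment on one node. Draw $z_1,\dots,z_m$ i.i.d. from $\mu_t$, draw $x$ independently from a law $\xi$, and draw independent $Y_j\sim\mathrm{Ber}(U(x,z_j))$. Let $R_\xi$ be the law of $(z_j,Y_j)_{j\le m}$, and set
$$F_m(t)=\int\Big(\frac{d(R_\nu-R_\mu)}{dR_{\mu_t}}\Big)^2dR_{\mu_t}.$$
Let $\mathrm{TV}_n$ be the total variation between the $n$-node graphs generated by $(S,\mu,U)$ and $(S,\nu,U)$.

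**Theorem 3.** *For all $U,\mu,\nu$ and $n$,*
$$\mathrm{TV}_n\le\int_0^1\sqrt{6nF_{2n}(t)}\,dt.$$

Replacing the nodes one at a time would cost a factor $n$. Theorem 3 costs $\sqrt n$, as if the rows of $A$ were independent. It leads to a criterion in terms of local moments.

**Proposition 4.** *Fix $\eta\in(0,1/2)$, and put $\Delta=n^{-1/2-\eta}$ and $p_0=\lceil1/\eta\rceil$. Let $S$ be finite and $\tau/2\le U\le1-\tau/2$. Suppose that $S$ is partitioned into cells $\Gamma$ with $\mu(\Gamma)=\nu(\Gamma)>0$, and that each cell has a point $x_\Gamma$ such that $f_x=U_x-U_{x_\Gamma}$ satisfies $\|f_x\|_{\mu+\nu}\lesssim\Delta$ for all $x\in\Gamma$. With $\mu_\Gamma,\nu_\Gamma$ the conditional laws, let*
$$T_{\Gamma,p}=\int f_x^{\otimes p}\,(\nu_\Gamma-\mu_\Gamma)(dx).$$
*Then*
$$\mathrm{TV}_n^2\lesssim n^{1+\eta}\sum_{p=1}^{p_0}n^p\sum_\Gamma\mu(\Gamma)\|T_{\Gamma,p}\|_{\mu+\nu}^2+n^{\eta-1}.$$

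### 3.2 Smooth graphons

For a smooth graphon, $n^{o(1)}$ points per cell match these moments exactly.

**Theorem 5.** *If $W$ is smooth and satisfies (H1) and (H3), then $K_n(W)\le n^{d/2+o(1)}$.*

### 3.3 General graphons

**Theorem 6.** *If $W$ satisfies (H1) and (H3), then $K_n(W)\le n^{\bar\kappa(d)+o(1)}$.*

Here the communities are signed combinations of latent points. We cut each cell of radius $\Delta$ into pieces of radius $\sigma\Delta$, and place $M+1$ random communities in each piece. The mean of a piece is matched exactly, and its second and third moments are matched in expectation. The one-node divergence is then at most
$$\frac{\sigma^{d+4}}M+\frac{\sigma^8}{M^2},$$
up to lower-order factors. The first term is a variance and the second is a squared bias. By Theorem 3, it suffices to bring both below $1/n$. When $d\le4$, the variance dominates and gives $\sigma^{-d}=n^{d/(d+4)}$.

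## 4. Lower bounds

The first bound holds for each graphon and does not use (H3).

**Theorem 7.** *If $W$ satisfies (H1) and (H2), then $K_n(W)\gtrsim(n/\log^2n)^{d/2}$.*

For $d>2$, the imitating model must therefore have more communities than the graph has nodes. The second bound shows that the variance term of Section 3.3 cannot be avoided by any block model.

**Theorem 8.** *For every $d>0$, there are a graphon satisfying (H1)–(H3) and a constant $C$ such that $K_n(W)\ge n^{\kappa(d)}(\log n)^{-C}$ for all large $n$.*

This graphon contains clusters of $L$ points that differ in orthogonal directions. The points of a cluster are too close to be told apart from the edges of one node. An SBM that spends at most $L/2$ communities on a cluster misses half of these directions, and we detect this by pooling a quadratic statistic over all nodes.

Theorem 1 follows from Theorems 5–8. A smooth example in each dimension is given in Appendix D.2.

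## 5. Further considerations

### 5.1 Graphons that take the values 0 and 1

Theorem 3 also sharpens the analysis of the block average itself.

**Corollary 9.** *Let $W$ be any graphon, and let $\bar W$ be its average over a finite partition such that $\|W_x-W_y\|_{L^1(\mu)}\le\zeta$ within each cell. Then $\mathrm{TV}(\mathbb P^n_W,\mathbb P^n_{\bar W})\le Cn^{3/2}\zeta$ for a numerical constant $C$.*

The edge-by-edge bound is $n^2\zeta$. If $W$ is $\{0,1\}$-valued, the $L^1$ distance equals $r^2$, so (H1) gives $K_n\lesssim n^{3d/4}$. For instance, the geometric graph with a fixed small radius on the $k$-dimensional torus has $d=2k$, and hence $n^{k-o(1)}\le K_n\lesssim n^{3k/2}$.

### 5.2 Testing the number of communities

If $K\ge K_n(W)$, a level-$a$ test of the hypothesis "at most $K$ communities" has power at most $a+\delta$ against $W$. A Lipschitz graphon on $[0,1]$ satisfies (H1) with $d=1$. Under (H3), it therefore cannot be distinguished from the block models with $n^{0.71}$ communities, although a typical node of such a model shares its community with polynomially many others.

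## 6. Discussion

The covering number at radius $n^{-1/2}$ gives the number of communities of a smooth graphon, up to a factor $n^{o(1)}$. For rough graphons, the distribution of the graph also depends on geometry at polynomially finer scales.

Two exponents remain open. The first is the worst case for $d>4$, where the fourth-moment bias of our construction dominates its variance. The second is the exponent of the random geometric graph.

## Appendix A. Proof of Lemma 2: finite reduction

Put $\epsilon_0=n^{-3}$ and take the Voronoi cells of a maximal $\epsilon_0$-separated set. Each cell has diameter at most $2\epsilon_0$ and mass at least $\alpha(\epsilon_0/3)^d$. The $L^2$ bound is (1). Coupling the edges gives $\mathrm{TV}\le\binom n2 4\epsilon_0\le2/n$.

The row $\bar W_x$ is an orthogonal projection of the mean row of the cell of $x$. The new distance therefore satisfies $\bar r\le r+4\epsilon_0$. An $\bar r$-ball of radius $\epsilon\ge8\epsilon_0$ contains an $r$-ball of radius $\epsilon/2$, and a smaller one contains a cell. This proves (H1). ∎

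## Appendix B. Comparison of two graph distributions

### B.1 Proof of Theorem 3

Fix $t\in(0,1)$ and let $g=d(\nu-\mu)/d\mu_t$. This function is bounded and centered under $\mu_t$. In the one-node experiment with $x\sim\mu_t$,
$$F_m=\mathbb E\Big[\mathbb E\big[g(x)\mid(z_j,Y_j)_{j\le m}\big]^2\Big],$$
so $F_m$ is nondecreasing in $m$. We may thus choose $N\in\{n+1,\dots,2n\}$ with $F_{N-1}-F_{N-2}\le F_{2n}/n$.

Generate a graph $A$ on $N$ nodes from $(S,\mu_t,U)$. Let $\mathcal A$ be an event determined by the graph on the first $n$ nodes. Differentiating $\mu_t^{\otimes N}$ gives
$$\frac d{dt}\mathbb P_t(\mathcal A)=\mathbb E\Big[1_{\mathcal A}\sum_{i\le N}g(\omega_i)\Big]=\mathbb E\Big[1_{\mathcal A}\sum_{i\le N}u_i\Big],\qquad u_i=\mathbb E[g(\omega_i)\mid A,(\omega_k)_{k\ne i}].$$
By conditional independence, $u_i=\mathbb E[g(\omega_i)\mid(\omega_k,A_{ik})_{k\ne i}]$. For $j\neq i$, let $u_{ij}=\mathbb E[g(\omega_i)\mid(\omega_k,A_{ik})_{k\ne i,j}]$. Then
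$$\mathbb Eu_i^2=F_{N-1},\qquad\mathbb E(u_i-u_{ij})^2=F_{N-1}-F_{N-2}.$$

Let $\mathcal H_j$ be generated by the labels and edges that do not involve node $j$. The variable $u_{ij}$ is $\mathcal H_j$-measurable. Both $u_j$ and $u_{ji}$ have conditional mean $\mathbb Eg(\omega_j)=0$ given $\mathcal H_j$. Hence $\mathbb Eu_{ij}u_j=\mathbb Eu_{ij}u_{ji}=0$, and by symmetry $\mathbb Eu_iu_{ji}=0$. It follows that
$$\mathbb Eu_iu_j=\mathbb E(u_i-u_{ij})(u_j-u_{ji})\le F_{N-1}-F_{N-2}\le F_{2n}/n.$$
Therefore $\mathbb E(\sum_iu_i)^2\le2nF_{2n}+4nF_{2n}$. Apply the Cauchy–Schwarz inequality and integrate over $t$. ∎

### B.2 Proof of Proposition 4

Fix $t$ and take $m=2n$. The map $(a,b)\mapsto a^2/b$ is jointly convex, so
$$F_{2n}(t)\le\sum_\Gamma\mu(\Gamma)\,\mathbb E_\Gamma[D^2/\ell].$$
Here $\mathbb E_\Gamma$ is the expectation under $R_{\delta_{x_\Gamma}}$, and with $\Lambda_x=dR_{\delta_x}/dR_{\delta_{x_\Gamma}}$,
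$$D=\int\Lambda_x\,d(\nu_\Gamma-\mu_\Gamma),\qquad\ell=\int\Lambda_x\,d\big((1-t)\mu_\Gamma+t\nu_\Gamma\big).$$
Writing $w=U_{x_\Gamma}$, we have
$$\Lambda_x=\prod_{j\le2n}\Big(1+\frac{f_x(z_j)(Y_j-w(z_j))}{w(z_j)(1-w(z_j))}\Big).$$
The factors are independent, lie in $[\tau/2,2/\tau]$, and have mean $1$ and variance $O(1/n)$. By Taylor's formula, $\mathbb E_\Gamma\Lambda_x^k\le(1+C_k/n)^{2n}\lesssim1$ for each fixed real $k$. By Jensen's inequality, $\mathbb E_\Gamma D^4$ and each negative moment of $\ell$ are bounded. Since $\ell^{-1}\le n^\eta+n^{-2}\ell^{-1-2/\eta}$, we get
$$\mathbb E_\Gamma[D^2/\ell]\le n^\eta\,\mathbb E_\Gamma D^2+O(n^{-2}).$$

Next, $\mathbb E_\Gamma\Lambda_x\Lambda_y=\big(1+\int\frac{f_xf_y}{w(1-w)}d\mu_t\big)^{2n}$. Expanding and integrating in $x$ and $y$ gives
$$\mathbb E_\Gamma D^2=\sum_{p\ge1}\binom{2n}p\|T_{\Gamma,p}\|^2_{\mu_t/(w(1-w))}\le\sum_{p\ge1}\frac{(Cn)^p}{p!}\|T_{\Gamma,p}\|^2_{\mu+\nu}.$$
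As $\|T_{\Gamma,p}\|_{\mu+\nu}\le2(C\Delta)^p$, the terms with $p>p_0$ sum to $O(n^{-2})$. Theorem 3 concludes. ∎

### B.3 Proof of Corollary 9

We may assume $n\zeta\le1$. Let $\mu_a$ be the conditional law on cell $a$, whose mass is $p_a$. Add the measures $\mu_a$ to $\Omega$ as new points and extend $W$ bilinearly. The measure $\nu$ that gives mass $p_a$ to the point $\mu_a$ generates $\mathbb P^n_{\bar W}$.

For $x$ in cell $a$, write the law of one pair $(z,Y)$ as $\rho_a+D_x$, where $\rho_a$ is the law associated with the point $\mu_a$. Then $\int D_x\,d\mu_a=0$, and $\|D_x\|_1\le2\zeta$ by Jensen's inequality. The linear terms of $(\rho_a+D_x)^{\otimes2n}$ integrate to zero, so
$$\|R_\mu-R_\nu\|_1\le(1+2\zeta)^{2n}-1-4n\zeta\le Cn^2\zeta^2.$$
The density of $R_\nu-R_\mu$ with respect to $R_{\mu_t}$ is at most $1/\min(t,1-t)$ in absolute value. Hence $F_{2n}(t)\le Cn^2\zeta^2/\min(t,1-t)$, and Theorem 3 applies. ∎

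## Appendix C. Construction of the block models

Fix $\eta\in(0,1/2)$, and define $\Delta$ and $p_0$ as in Proposition 4.

### C.1 Proof of Theorem 5

Take a symmetric kernel of rank $q=n^{o(1)}$ within $n^{-3}$ of $W$, and average it over the cells of Lemma 2. The result is a finite graphon of rank at most $q$, uniformly within $n^{-3}$ of $\bar W$. As in Appendix A, it satisfies (H1) and its graph is within $O(1/n)$ of $\mathbb P^n_W$. It satisfies (H3) with $\tau/2$. We rename it $W$.

Partition $\Omega$ into $O(\Delta^{-d})$ cells of diameter at most $2\Delta$. By Carathéodory's theorem, each cell carries a law $\nu_\Gamma$ with at most $\binom{q+p_0}{p_0}=n^{o(1)}$ atoms that agrees with $\mu_\Gamma$ on all polynomials of degree at most $p_0$ in the row $W_x$. Put $\nu=\sum_\Gamma\mu(\Gamma)\nu_\Gamma$.

By symmetry, $f_x(z)^2=(W_z(x)-W_z(x_\Gamma))^2$ is a quadratic polynomial in $W_z$. Thus $\|f_x\|_\nu=\|f_x\|_\mu\le2\Delta$. Since $T_{\Gamma,p}=0$ for $p\le p_0$, Proposition 4 gives $\mathrm{TV}_n\to0$. The model has at most $n^{d/2+d\eta+o(1)}$ communities, and $\eta$ is arbitrary. ∎

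### C.2 Proof of Theorem 6

By Lemma 2, we may assume $|\Omega|\lesssim n^{3d}$. Set $\epsilon=\sigma\Delta$, where
$$(\sigma,M)=\begin{cases}\big(n^{-1/(d+4)},\ \lceil n^\eta\rceil\big)&\text{if }d\le4,\\ \big(n^{-1/(2d)},\ \lceil n^{\eta+(d-4)/(2d)}\rceil\big)&\text{if }d>4.\end{cases}$$
In both cases,
$$\frac{\sigma^{d+4}}M+\frac{\sigma^8}{M^2}\le\frac2n,\qquad M\epsilon^{-d}\lesssim n^{\bar\kappa(d)+(d+1)\eta}.\tag{2}$$

**Step 1: the model.** Partition $\Omega$ into $O(\epsilon^{-d})$ pieces of diameter at most $2\epsilon$. Group the pieces into $O(\Delta^{-d})$ cells $\Gamma$ of diameter $O(\Delta)$. Listing heavy pieces several times, write $\mu=\sum_ap_a\mu_a$, where $\mu_a$ is the conditional law on a piece, $p_a\le\epsilon^d$, and there are $O(\epsilon^{-d})$ indices.

Independently for each $a$, draw $x_{a1},\dots,x_{aM}$ i.i.d. from $\mu_a$. Let $\hat\mu_a$ be their empirical measure, and let $\hat\mu=\sum_ap_a\hat\mu_a$. Define
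$$\beta_{al}=\mu_a+\lambda(\delta_{x_{al}}-\hat\mu_a),\qquad\lambda=\frac M{M-2},\qquad\pi=\frac{(M-2)^2}{M(M-1)}.$$
Let $S$ be the disjoint union of $\Omega$ and the signed measures $\mu_a$ and $\beta_{al}$. Each new point joins the cell that contains its piece. Identify $x$ with $\delta_x$, and put $U(\beta,\beta')=\iint W\,d\beta\,d\beta'$.

Let $\nu$ give mass $p_a(1-\pi)$ to $\mu_a$ and mass $p_a\pi/M$ to $\beta_{al}$. It has $O(M\epsilon^{-d})$ atoms. By (2), it suffices to find a realization for which $U$ takes values in $[0,1]$ and $\mathrm{TV}_n=o(1)$.

**Step 2: the range of $U$.** By Hoeffding's inequality, with probability at least $1-n^Ce^{-cM}$,
$$|U(\mu_a-\hat\mu_a,y)|\le\tau/20\quad\text{for all $a$ and all }y\in\Omega.\tag{3}$$
In that case $|U(\beta_{al},y)-W(x_{al},y)|\le\tau/20+O(1/M)$. Every element of $S$ has total variation norm at most $4$. Replacing the two arguments in turn, each value of $U$ is within $\tau/4+O(1/M)$ of an average of values of $W$. So $\tau/2\le U\le1-\tau/2$.

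**Step 3: the new columns.** The measure $\nu$ changes the norm in which rows are compared. Write $\|\cdot\|_*=\|\cdot\|_{\mu+\hat\mu}$. We have $\int|\beta|\,\nu(d\beta)\le\mu+4\hat\mu$. By the Cauchy–Schwarz inequality, any function $h$ on $\Omega^p$, extended multilinearly to $S^p$, satisfies
$$\|h\|_{\mu+\nu}\le C^p\|h\|_*.\tag{4}$$

We claim that, for all $x\in\Omega$ and all $y,y'$ in piece $a$,
$$p_a\,|W(x,y)-W(x,y')|^2\lesssim\epsilon^2.\tag{5}$$
For $d\ge2$, this follows from $p_a\le\epsilon^d$. For $d<2$, let $W^s(x,y)$ be the average of $W$ over $B(x,s)\times B(y,s)$. The average of $W_y-W_{y'}$ over a set $E$ is at most $r(y,y')\mu(E)^{-1/2}$ in absolute value. Changing one ball at a time and using (H1), we get
$$|W^s(x,y)-W^{s/2}(x,y)|+|W^s(x,y)-W^s(x,y')|\lesssim s^{1-d/2}\quad\text{whenever }r(y,y')\le s.$$
Since $\Omega$ is finite, $W^s=W$ for small $s$. Summing the first bound over dyadic scales gives $|W^s-W|\lesssim s^{1-d/2}$. The second bound with $s=2\epsilon$ then gives (5).

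Now let $\phi=W_x-W_{x'}$ and $\bar\phi_a=\int\phi\,d\mu_a$. Then
$$\|\phi\|_{\hat\mu}^2\le2r(x,x')^2+2\sum_{a,l}\frac{p_a}M\big(\phi(x_{al})-\bar\phi_a\big)^2.$$
The last sum has mean at most $r(x,x')^2$. Its terms are independent, nonnegative and $O(\epsilon^2/M)$, by (5). By Chernoff's bound, it exceeds $2r(x,x')^2+\epsilon^2$ with probability at most $e^{-cM}$. Let $\mathcal E$ be the event on which (3) holds and
$$\|W_x-W_{x'}\|_*\lesssim r(x,x')+\epsilon\quad\text{for all }x,x'\in\Omega.\tag{6}$$
Its complement has probability at most $n^Ce^{-cn^\eta}$. All functions below are bounded, so the complement contributes negligibly to expectations. On $\mathcal E$, Step 2, (4) and (6) verify the assumptions of Proposition 4.

**Step 4: orthogonality in a random norm.** Let $h_1,h_2,\dots$ be centered random functions on $\Omega^p$ that depend on disjoint sets of the variables $x_{al}$. We claim that
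$$\mathbb E\Big\|\sum_ih_i\Big\|_*^2\le p\sum_i\mathbb E\|h_i\|_*^2.\tag{7}$$
The squared norm is a sum, with deterministic weights, of squared values at $p$-tuples $z$. Each entry of $z$ is either a fixed point or one of the variables $x_{al}$. For a given tuple, at most $p$ of the $h_i$ depend on a variable occurring in $z$. For any other $i$, the value $h_i(z)$ is centered given all variables outside its own set, so it is orthogonal to every other term. The Cauchy–Schwarz inequality, applied to the exceptional terms, gives (7).

**Step 5: moments within a piece.** Fix $a$. Put $v_l=W_{x_{al}}-\int W_x\,d\mu_a$ and $\bar v=M^{-1}\sum_lv_l$. For $k\le p_0$, the error in the $k$-th centered moment of the piece is
$$S_k=\frac{\pi\lambda^k}M\sum_l(v_l-\bar v)^{\otimes k}-\mathbb Ev_1^{\otimes k}.$$
Clearly $S_1=0$. By independence,
$$\mathbb E(v_1-\bar v)^{\otimes2}=\tfrac{M-1}M\,\mathbb Ev_1^{\otimes2},\qquad\mathbb E(v_1-\bar v)^{\otimes3}=\tfrac{(M-1)(M-2)}{M^2}\,\mathbb Ev_1^{\otimes3}.$$
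The choice of $\pi$ and $\lambda$ therefore gives $\mathbb ES_2=\mathbb ES_3=0$.

For $k\ge4$, we bound the deterministic function $\mathbb ES_k$. Freeze a realization of the norm $\|\cdot\|_*$ in $\mathcal E$, and compute $\mathbb ES_k$ with a fresh sample. Write $v_1-\bar v=(1-1/M)v_1-v'$. The vector $v'$ is centered and independent of $v_1$, with $\|v'\|_*\lesssim\epsilon$ and $\mathbb E\|v'\|_*^2\lesssim\epsilon^2/M$. In the expansion of the $k$-th power, the terms linear in $v'$ have mean zero. Since $\pi\lambda^k=1+O(1/M)$, we obtain
$$\|\mathbb ES_k\|_*\lesssim\epsilon^k/M\quad\text{on }\mathcal E.\tag{8}$$

On $\mathcal E$ we also have
$$\|S_k\|_*\lesssim\Big\|\frac1M\sum_l\big(v_l^{\otimes k}-\mathbb Ev_1^{\otimes k}\big)\Big\|_*+\epsilon^{k-1}\|\bar v\|_*+\frac{\epsilon^k}M.$$
Applying (7) to the two averages gives
$$\mathbb E\|S_k\|_*^2\lesssim\epsilon^{2k}/M.\tag{9}$$

**Step 6: conclusion.** Write $T_{\Gamma,p}=\sum_aq_aT_a$, where the sum is over the pieces of $\Gamma$ and $q_a=p_a/\mu(\Gamma)$. Up to the order of the factors, $T_a$ is a sum of at most $2^p$ terms $\bar f_a^{\otimes(p-k)}\otimes S_k$ with $2\le k\le p$. Here $\bar f_a=\int f_x\,d\mu_a$ is deterministic, and $\|\bar f_a\|_*\lesssim\Delta$ on $\mathcal E$. In particular, $T_{\Gamma,1}=0$. By (8) and (9),
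$$\mathbb E\|T_a\|_*^2\lesssim\Delta^{2p}\sigma^4/M,\qquad\|\mathbb ET_a\|_*\lesssim\Delta^p\sigma^4/M\ \text{ on }\mathcal E.$$
Moreover, $\sum_\Gamma\mu(\Gamma)\sum_aq_a^2\le\sum_\Gamma\max_ap_a\lesssim\sigma^d$. Applying (7) to the functions $q_a(T_a-\mathbb ET_a)$, and then (2), gives
$$\mathbb E\sum_\Gamma\mu(\Gamma)\|T_{\Gamma,p}\|_*^2\lesssim\Delta^{2p}\Big(\frac{\sigma^{d+4}}M+\frac{\sigma^8}{M^2}\Big)\lesssim\frac{\Delta^{2p}}n.$$
For $p\ge2$ we have $n^p\Delta^{2p}\le n^{-4\eta}$. Proposition 4 and (4) yield $\mathbb E[\mathrm{TV}_n^2;\mathcal E]\lesssim n^{-3\eta}+n^{\eta-1}$. Some realization in $\mathcal E$ therefore has $\mathrm{TV}_n=o(1)$. Since $\eta$ is arbitrary, the theorem follows. ∎

## Appendix D. Lower bounds

### D.1 Proof of Theorem 7

Put $\beta=\alpha^26^{-d}/4$, $m=\lfloor\beta n/(32d\log n)\rfloor$ and $\epsilon=C_1\sqrt{\log(n)/m}$, where $C_1$ is a large constant. Let $Q$ be an SBM with $K\le\frac\alpha2(6\epsilon)^{-d}$ communities. It suffices to show that $\mathrm{TV}(\mathbb P^n_{\bar W},\mathbb P^n_Q)\to1$, where $\bar W$ is given by Lemma 2.

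**A covering property.** By (H2), there are at least $\alpha(6\epsilon)^{-d}$ points at mutual $r$-distance greater than $6\epsilon$. From their balls of radius $\epsilon$, remove all $x$ with $\|W_x-\bar W_x\|_\mu>\epsilon$. This removes a total mass $o(1)$, by Markov's inequality. The remainders are at mutual $\bar r$-distance at least $2\epsilon$, so a set of $\bar r$-diameter at most $\epsilon$ meets at most one of them. By (H1),
$$\text{any $K$ sets of $\bar r$-diameter at most $\epsilon$ leave a mass at least $\beta$ uncovered.}\tag{10}$$
From now on, $\Omega$ denotes the finite latent space of $\bar W$.

**The test.** For $i>m$, let $A_i=(A_{ij})_{j\le m}$. For $w\in\Omega^m$ and $z\in[K]^m$, let $\bar W_x(w)=(\bar W(x,w_j))_{j\le m}$ and $Q_k(z)=(Q(k,z_j))_{j\le m}$. Define the seminorm $|y|_w=\max_e|\langle y,e\rangle|$, where $e$ ranges over the unit vectors in the directions of the nonzero differences $\bar W_x(w)-\bar W_{x'}(w)$. (The maximum of an empty set is zero.) On these differences, it equals the Euclidean norm.

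If $y$ has independent centered Bernoulli coordinates, Hoeffding's inequality gives $\mathbb P(|y|_w>t)\le n^{-2}$ for $t=C\sqrt{\log n}$.

Let $\mathcal A$ be the following event: there is $z\in[K]^m$ such that, for every $w\in\Omega^m$, all but at most $\beta n/4$ nodes $i>m$ satisfy $\min_k|A_i-Q_k(z)|_w\le t$.

**Under $Q$.** Take for $z$ the true labels of the first $m$ nodes. Given all labels, the vectors $A_i$ are independent. Hence $\mathbb P(\mathcal A^c)\le|\Omega|^m2^nn^{-\beta n/2}\to0$.

**Under $\bar W$.** Take $w=(\omega_1,\dots,\omega_m)$. W.h.p., $|A_i-\bar W_{\omega_i}(w)|_w\le t$ for all $i>m$. By Chernoff's bound, for $C_1$ large, w.h.p. every pair with $\bar r(x,x')>\epsilon$ satisfies
$$\|\bar W_x(w)-\bar W_{x'}(w)\|_2^2\ge m\epsilon^2/2>16t^2.$$
For such a $w$, all the sets $E_k(z)=\{x:|\bar W_x(w)-Q_k(z)|_w\le2t\}$ have $\bar r$-diameter at most $\epsilon$. On these events, $\mathcal A$ implies that, for some $z$, at most $\beta n/4$ of the labels $\omega_i$, $i>m$, fall outside $\bigcup_kE_k(z)$. Given $w$, this has probability at most $K^me^{-\beta n/16}\le e^{-\beta n/32}$, by (10) and Chernoff's bound. So $\mathbb P(\mathcal A)\to0$. ∎

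### D.2 Proof of Theorem 8

**Step 1: the graphon.** Fix an integer $q>d+1$ and let $\varrho=2^{-(q-1)/d}<1/2$. Let $\mathcal C$ be the Cantor set of the points $(1-\varrho)\sum_{i\ge0}\varrho^is_i$, with $s_i\in\{0,1\}^{q-1}$. Its natural measure, given by uniform digits, assigns mass $\asymp\epsilon^d$ to balls of radius $\epsilon$. The subset $\mathcal C_k$ where $s_i=0$ for $i\ge k$ has $\varrho^{-kd}$ points, at mutual distance $\gtrsim\varrho^k$. For $k\ge k_0$, put
$$J_k=\lceil\varrho^{-kd}k^{-2}\rceil,\qquad L_k=\big\lceil(\varrho^{-2k}k^{-9})^{d/(d+4)}\big\rceil,\qquad b_k=\varrho^kL_k^{1/2-1/d}.$$
Let $\gamma=1/(20q^2)$ and $a=\gamma/10$. Take $k_0$ so large that $L_k\le J_k\le|\mathcal C_k|/2$ and $b_k\le a$ for all $k\ge k_0$. Let $w_k$ be proportional to $k^{-2}$, with $\sum_{k\ge k_0}w_k=1/8$.

The latent space has $q$ *anchors* $h\in[q]$, each of mass $1/(2q)$. Every other point $x$ has a position $\theta(x)\in[0,1]^q$.

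- The *background* is $\mathcal C\times\{0\}$, with its natural measure scaled to mass $1/4$.
- At each level $k$, choose $J_k+L_k$ distinct *sites* in $\mathcal C_k\times\{\varrho^k\}$. Each of the first $J_k$ sites $c$ carries $L_k$ *row points* $(k,c,j)$, $j\in[L_k]$. Each remaining site carries one *column point* $(k,j)$. The row points of level $k$ share a mass $w_k$ equally, and so do its column points.

Define the symmetric function $W$ by
$$W(h,h)=\tfrac12+\tfrac h{10q},\qquad W(h,x)=\tfrac12+a\theta_h(x),\qquad W\big((k,c,j),(k,j)\big)=\tfrac12+b_k,$$
and $W=1/2$ elsewhere. Clearly (H3) holds. On the background, $r\asymp\|\theta-\theta'\|$, which gives (H2), and (H1) at background points. Anchors satisfy (H1) trivially.

To check (H1) at the remaining points, put $\epsilon_k=\varrho^kL_k^{-1/d}$. The entries $b_k$ contribute at most $b_kL_k^{-1/2}=\epsilon_k$ to the norm of any row of $W$. A row point has mass $\asymp\epsilon_k^d$, and its site has diameter $O(\epsilon_k)$. Every site has mass $\gtrsim\varrho^{kd}$ and lies within $O(\varrho^k)$ of the background. These three facts cover all radii.

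Deleting the levels and giving mass $1/2$ to the background yields a graphon of finite rank that satisfies (H1)–(H3). This is the smooth example of Theorem 1.

**Step 2: decoding the sites.** The following definitions apply to any graphon, including a competing SBM. The *class* of a latent point is the integer nearest to $(\deg-1/2)/\gamma$, where $\deg$ is the integral of its row. Its *profile* is the vector of the integrals of its row over the classes $1,\dots,q$. Profiles are compared in supremum norm.

For our graphon, the normalized degree is within $1/10$ of $h$ at anchor $h$, and within $1/10$ of $0$ elsewhere. A point $x$ of class $0$ has profile $\big((1/2+a\theta_h(x))/(2q)\big)_{h\le q}$.

Let $\zeta=\sqrt{\log(n)/n}$. Choose $k$ with $\varrho^k\asymp\zeta$, such that the profile of each site of level $k$ is at distance at least $10\zeta$ from the profiles of all other positions. Then $k\asymp\log n$. We drop the index $k$ from $J,L,b,w$. In any graphon, a point of class $0$ is *marked* by a site of level $k$ if its profile is within $4\zeta$ of the profile of that site under $W$.

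Nodes receive empirical classes, profiles and marks in the same way, with integrals replaced by edge counts divided by $n-1$. Take disjoint sets $V_1,V_2,V_3$ of $n_0=\lfloor n/3\rfloor$ nodes each. Put $\bar N=n_0w/L$, which grows polynomially in $n$. Let $\mathcal G$ be the observable event on which:

1. every normalized empirical degree is within $1/4$ of an integer;
2. no node of empirical class $0$ has its profile at a distance in $(2\zeta,6\zeta)$ from the profile of a site of level $k$;
3. the numbers $N_j$ and $N_j'$ of nodes of $V_1$ and $V_2$ marked by column $j$ all lie in $[\bar N/2,2\bar N]$.

Under any graphon, Hoeffding's inequality shows that w.h.p. all empirical degrees, and all empirical profiles computed with the true classes, are within $\zeta$ of their latent values. On this event, condition 1 forces empirical and true classes to agree. Condition 2 then forces empirical and true marks to agree. Under $W$, the event $\mathcal G$ holds w.h.p. We may therefore analyze any test that includes $\mathcal G$ using the true marks, at a cost $o(1)$ under each model.

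**Step 3: the statistic.** Let $Q$ be an SBM with weights $\mu_Q$ and $K\le JL/2$ communities. Let $e(y)\in\mathbb R^L$ be the $j$-th basis vector if $y$ is marked by column $j$, and $0$ otherwise. For a community $z$, put
$$u_z=\int\big(Q(z,y)-\tfrac12\big)e(y)\,\mu_Q(dy).$$
For a row site $c$, let $\Pi_c$ be the orthogonal projection onto $\{u_z:z\text{ is marked by }c\}^\perp$. Each community has at most one mark, so
$$\sum_c\operatorname{tr}\Pi_c\ge JL-K\ge JL/2.$$
For $i\in V_3$, let $\Pi_i=\Pi_c$ if $i$ is marked by the row site $c$, and $\Pi_i=0$ otherwise. Define
$$Y_i=\sum_{v\in V_1}\big(A_{iv}-\tfrac12\big)e(v),\qquad Y_i'=\sum_{v\in V_2}\big(A_{iv}-\tfrac12\big)e(v),\qquad Z=\sum_{i\in V_3}\langle Y_i,\Pi_iY_i'\rangle.$$
Our parameters satisfy $L^{1+4/d}\asymp nk^{-10}$ and $b^2\bar N\asymp k^{-1}L^{-2/d}\to0$. With $s_n=\bar N\sqrt{nL}$, it follows that
$$m_n:=\tfrac18n_0wb^2\bar N^2\asymp k^2s_n,\qquad n\sqrt{\bar N\log n}\asymp k^{3/2}s_n.\tag{11}$$

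**Step 4: under $W$.** Condition on labels of $V_1\cup V_2$ that satisfy condition 3. The terms of $Z$ are then i.i.d., with mean
$$\frac w{JL}\sum_{c,j}b^2N_jN_j'(\Pi_c)_{jj}\ge\tfrac18wb^2\bar N^2.$$
Given $\omega_i$, the vectors $Y_i$ and $Y_i'$ are independent. Their second-moment matrices are at most $(\bar N/2+4b^2\bar N^2)I\preceq\bar NI$. Each term thus has second moment at most $\bar N^2L$. Hence $Z$ has mean at least $m_n$ and variance at most $s_n^2$. By (11), $Z\ge m_n/2$ w.h.p.

**Step 5: under $Q$.** If some column mark has $\mu_Q$-mass above $4\bar N/n_0$, condition 3 fails w.h.p. Assume that this is not the case.

Let $z_i$ be the label of $i\in V_3$, and note that $\Pi_iu_{z_i}=0$. Given $z_i$, each coordinate of $\Pi_iY_i'$ is therefore a sum of independent centered variables bounded by $1$. Their total variance is at most $\bar N$, because the rows of $\Pi_i$ have norm at most $1$. By Bernstein's inequality, w.h.p. all these coordinates are $O(\sqrt{\bar N\log n})$.

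Condition on labels of $V_2\cup V_3$, and on edges between $V_2$ and $V_3$, for which this bound holds. Then
$$Z=\sum_{v\in V_1}X_v,\qquad X_v=\sum_{i\in V_3}\big(A_{iv}-\tfrac12\big)\langle e(v),\Pi_iY_i'\rangle.$$
The $X_v$ are i.i.d., with mean $\sum_i\langle u_{z_i},\Pi_iY_i'\rangle=0$. They are bounded by $B_n=Cn\sqrt{\bar N\log n}$, which is $o(m_n)$ by (11).

If $Z$ has standard deviation at least $4B_n$, the Berry–Esseen theorem (with constant $1$) gives $\mathbb P(Z\le0)\ge1/4$. Otherwise, Chebyshev's inequality gives $\mathbb P(Z\le8B_n)\ge3/4$. In both cases, $Z<m_n/2$ with conditional probability at least $1/4$.

**Step 6: conclusion.** Computed with the empirical marks, the event $\mathcal G\cap\{Z\ge m_n/2\}$ has probability $1-o(1)$ under $W$ and at most $3/4+o(1)$ under $Q$. This holds uniformly over all $Q$ with $K\le JL/2$, and $JL/2\ge n^{\kappa(d)}(\log n)^{-C}$.

Finally, apply this test to $\lfloor\log n\rfloor$ disjoint induced subgraphs of size $\lfloor n/\log n\rfloor$. They are independent under either model, so the frequency of the event separates the two models with error $o(1)$. After increasing $C$, we obtain $\mathrm{TV}(\mathbb P^n_W,\mathbb P^n_Q)\to1$, uniformly over all SBMs with at most $n^{\kappa(d)}(\log n)^{-C}$ communities. ∎
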